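# Reward Lookahead in Reinforcement Learning: A Short Proof and the Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees its rewards $L$ steps in advance can earn far more than one that only knows their distribution. Merlis, Baudry and Perchet measured this advantage by a competitive ratio and characterized it for the worst reward distribution, the worst reward expectations and the worst environment. We give a short, elementary proof of their theorem. It treats all lookahead ranges at once and needs no reduction to full lookahead, minimax theorem, KKT analysis or quasi-concavity lemma. Its main step covers a lookahead agent by an explicit list of standard agents. Counting this list gives the exact worst-case ratio, $1/\big((H-L)(A-1)A^{L-1}+A^L\big)$, for horizon $H$, $A$ actions and more than $A^{L-1}$ states. It also shows that the constant in the last clause of the original theorem is generally incorrect. We prove that clause for all parameters where it is true, refute it for the rest, and prove every other clause in its original or a stronger form.

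## 1 Introduction

In reinforcement learning (RL), an agent normally commits to an action before learning what the action pays. Some applications reverse this order. A courier, for instance, may see the fares of upcoming deliveries shortly before they are due. A sensible courier follows a routine that keeps many customers within reach, and leaves it when a good fare appears. Since fares appear at short notice, the detour to any one of them is short. Our proof rests on counting such detours.

Merlis, Baudry and Perchet [2024], henceforth MBP, study the *competitive ratio* (CR) between the best agent without lookahead and the best agent that sees $L$ steps of rewards. Their main result is their Theorem 2, whose full-lookahead version is their Theorem 1. We reprove both, with the following contributions. **(i)** We bound the worst-case CR by counting words. This replaces a Bellman induction for full lookahead and the subsequent reduction from multi-step lookahead, and it gives the exact constant. **(ii)** We find the CR for the worst reward expectations by one least-squares argument, which replaces both auxiliary lemmas of MBP. **(iii)** We describe their delayed trees by a single arithmetic rule, so that degenerate and incomplete trees need no separate treatment. **(iv)** We determine exactly when the last clause of their Theorem 2 holds. The correction affects a constant, and their orders of magnitude remain valid.

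**Related Work.** The model, the formulas for the CR and the delayed tree are due to MBP. Our Proposition 1 is theirs, and its proof is a streamlined form of their argument. It uses the long-shot distributions of Hill and Kertz [1981]. Trees with a waiting action appear earlier in Domingues et al. [2021]. Subsequent work on lookahead concerns planning and learning [Merlis, 2024, 2026; Pla et al., 2026]. We know of no other proof of the theorem, and of no earlier correction.

The formula for the worst reward expectations is related to coverability [Xie et al., 2023]. Al-Marjani et al. [2023] analyze its inner max-min problem as a zero-sum game, and they also bound it by covering each target separately. We use the classical nearest-point approach to duality, as in Blackwell [1956]. Related uses of projections to generate rewards appear in Abbeel and Ng [2004] and Miryoosefi et al. [2019].

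Finally, comparing a policy with all $A^H$ action sequences is a familiar device [e.g., Kearns et al., 1999]. The words we count are the burst errors of coding theory, whose number is classical [Peterson and Weldon, 1972]. To our knowledge, their connection to lookahead is new.

## 2 Preliminaries

Consider a Markov decision process with $S$ states, $A\ge2$ actions, horizon $H$, transition kernels $P_h$ and initial distribution $\mu$. (With one action, all agents coincide.) Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$. Throughout, $x$ denotes a triple $(h,s,a)\in\mathcal X$. The rewards $R_x$ are non-negative, with expectations $r_x$. They are independent across timesteps and independent of the initial state and transitions, but they may be correlated within a timestep. An environment is *stationary* if its transition and reward distributions do not depend on $h$. Vector inequalities are coordinatewise, and division by zero gives $+\infty$.

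### 2.1 Lookahead Policies and Values

At step $i$, an $L$-lookahead policy draws its action as a function of the current state and all rewards of steps $i,\dots,\min\{i+L-1,H\}$. For $L\in[H]$, the rewards of step $h$ are thus first seen at step
$$t_L(h)=\max\{h-L+1,1\}.$$
The policies with $L=0$ are the Markovian policies $\Pi^{\mathcal M}$. Let $V^{L,*}$ be the supremum of the expected total reward over $L$-lookahead policies, and define
$$CR^L(P,r)=\inf_{R:\ \mathbb E R=r}\frac{V^{0,*}}{V^{L,*}},\qquad CR^L(P)=\inf_{r\in[0,1]^{\mathcal X}}CR^L(P,r),\qquad CR^L=\inf_{P,\mu}CR^L(P).$$

### 2.2 Occupancy Measures

For $\pi\in\Pi^{\mathcal M}$, let $d^\pi_x=\Pr_\pi\{s_h=s,a_h=a\}$ and $d_h^\pi(s)=\Pr_\pi\{s_h=s\}$. Let $d_h^*(s)=\max_\pi d_h^\pi(s)$, and let $d_h^*(s\mid s_t=s')$ be the same maximum for a process started from $s'$ at step $t$. We use two textbook facts [Puterman, 1994; Altman, 1999].

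- **(F1)** For every reward vector, some deterministic Markovian policy is optimal from all steps and states simultaneously.
- **(F2)** The set $\{d^\pi:\pi\in\Pi^{\mathcal M}\}$ is convex and compact.

For $\sigma\in\Pi^{\mathcal M}$, which plays the role of the routine, set
$$\alpha^\sigma_x=\sum_{s'\in\mathcal S}d^\sigma_{t_L(h)}(s')\,d_h^*(s\mid s_{t_L(h)}=s').$$
The Markov property and (F1), applied to a unit reward at $x$, give
$$\alpha^\sigma_x=\max\big\{d^\pi_x:\ \pi\in\Pi^{\mathcal M}\text{ agrees with }\sigma\text{ at all steps before }t_L(h)\big\}.\tag{1}$$
We fix a maximizer $\sigma^x$ and call it the *detour* to $x$. Taking $\pi=\sigma$ in (1) shows that $\alpha^\sigma\ge d^\sigma$. Lastly, let
$$V(r)=\max_{\pi\in\Pi^{\mathcal M}}\langle d^\pi,r\rangle=V^{0,*},\qquad W(r)=\max_{\sigma\in\Pi^{\mathcal M}}\langle\alpha^\sigma,r\rangle.$$
Since $\langle\alpha^\sigma,r\rangle$ is linear in $d^\sigma$, (F1) shows that *a deterministic $\sigma$ attains $W(r)$*.

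## 3 Competitiveness Versus Full Lookahead Agents

The results are easiest to read when $L=H$. Then $t_L(h)=1$, and (1) gives $\alpha_x^\sigma=d_h^*(s)$ for every $\sigma$.

**Theorem 1** (CR versus full lookahead).

*Worst-case distributions:* $\displaystyle CR^H(P,r)=\max_{\pi\in\Pi^{\mathcal M}}\frac{\sum_x d^\pi_xr_x}{\sum_x d_h^*(s)r_x}$.

*Worst-case reward expectations:* $\displaystyle CR^H(P)=\max_{\pi\in\Pi^{\mathcal M}}\min_{x\in\mathcal X}\frac{d^\pi_x}{d_h^*(s)}$.

*Worst-case environments:* $CR^H\ge\max\{\frac1{SAH},\frac1{A^H}\}$. For every $\delta\in(0,1)$, stationary environments with rewards in $[0,1]$ achieve a ratio of at most $\frac{1+\delta}{(H-n)(A-1)(S-1)}$ when $S=A^n+1$ with $0\le n<H$, and at most $\frac{1+\delta}{A^H}$ when $S\ge A^H-1$.

*Proof.* The last bound is given by the complete tree in Section 5. The rest is the case $L=H$ of Theorem 2, whose proof does not use Theorem 1. ∎

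The factor $A^H$ suggests how to proceed in general. Every trajectory follows one of the $A^H$ action sequences, and no policy makes it more likely than playing that sequence blindly does. These $A^H$ blind agents therefore jointly earn at least as much as any lookahead agent. For shorter lookahead, we record actions *relative to the routine* $\sigma$, and far fewer sequences are needed.

## 4 Competitiveness Versus Multi-Step Lookahead Agents

Fix $L\in[H]$. We first identify the largest value that lookahead can achieve.

**Proposition 1** (MBP). $\displaystyle\sup_{R:\ \mathbb ER=r}V^{L,*}=W(r)$.

Call a word in $\mathbb Z_A^H$ a *burst* if its nonzero letters lie within $L$ consecutive positions. For each $i\le H-L$, there are $(A-1)A^{L-1}$ bursts whose first nonzero letter is at position $i$. The remaining bursts are the $A^L$ words supported on the last $L$ positions, including the zero word. The number of bursts is therefore
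$$N=(H-L)(A-1)A^{L-1}+A^L\ \le\ (H-L+1)A^L.$$

**Theorem 2** (CR versus multi-step lookahead; complete proofs are in Appendix A).

*Worst-case distributions:*
$$CR^L(P,r)=\frac{\max_{\pi\in\Pi^{\mathcal M}}\langle d^\pi,r\rangle}{\max_{\sigma\in\Pi^{\mathcal M}}\langle\alpha^\sigma,r\rangle}.$$

*Worst-case reward expectations:*
$$CR^L(P)=\min_{\sigma\in\Pi^{\mathcal M}}\ \max_{\pi\in\Pi^{\mathcal M}}\ \min_{x\in\mathcal X}\ \frac{d^\pi_x}{\alpha^\sigma_x}.$$
If $r$ is restricted to be stationary, the same formula holds with the numerator and denominator each summed over $h$.

*Worst-case environments:*

- **(a)** $CR^L\ge\max\{\frac1{SAH},\frac1N\}\ge\max\{\frac1{SAH},\frac1{(H-L+1)A^L}\}$.
- **(b)** Let $2\le S\le A^{L-1}+1$, $n=\lceil\log_A(S-1)\rceil$ and $\delta\in(0,1)$. Some stationary environment with rewards in $[0,1]$ satisfies
$$CR^L(P,r)\le\frac{V^{0,*}}{V^{L,*}}\le\frac{1+\delta}{(H-n)(A-1)(S-1)}.$$
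- **(c)** If $S\ge A^{L-1}+1$, then $CR^L=1/N$.

*Proof sketch.* **Part I.** Once the rewards are fixed, a lookahead policy is Markovian, and its decisions before $t_L(h)$ do not involve $R_x$. This bounds its value by $W(r)$. Rare rewards attain the bound in the limit, because detours then almost never compete.

**Part II.** Let $c=CR^L(P)$, and choose the policy whose occupancy falls short of $c\alpha^\sigma$ by the least amount in Euclidean norm. This policy is optimal when the shortfall itself is used as the reward. The definition of $c$ then forces the shortfall to vanish.

**Part III.** Along any trajectory to $x$, the actions of the detour $\sigma^x$ differ from those of $\sigma$ by a burst. Hence $N$ Markovian policies cover all detours at once. A base-$A$ counter gives matching examples. ∎

MBP state (b) for $S=A^n+1$, and (a) with the weaker of the two bounds. Their theorem ends with one more clause:

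> $(\ast)$ If $S\ge A^L+1$, then for every $\delta\in(0,1)$ some stationary environment with rewards in $[0,1]$ has $CR^L(P,r)\le\frac{1+\delta}{(H-L+1)(A^L-1)}$.

**Proposition 2** (proved in Appendix B). *Clause $(\ast)$ holds if and only if $(H-L)(A^{L-1}-1)\le1$. It holds for all parameters if $A^L-1$ is replaced by $A^L-A^{L-1}$.*

The second constant is the one that the construction of MBP yields (their Appendix C.1, Case 3).

## 5 Examples

By Remark 1 in Appendix A, an upper bound on the CR only requires a vector $r\in\{0,1\}^{\mathcal X}$ with small $V(r)$ and large $W(r)$.

**Complete trees.** Let $L=H$ and take the complete $A$-ary tree with $H$ levels, where actions select children and leaves are absorbing. It has $(A^H-1)/(A-1)\le A^H-1$ states. Start at the root, and put $r=1$ on all actions at the leaves and $r=0$ elsewhere. Leaves are reached only at step $H$, and each can be reached with certainty. Hence $V(r)=1$ and $W(r)=A^H$.

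**Five states.** Let $(A,L,H)=(2,2,3)$. The two actions lead from the initial state $u$ to $u'$ and $v$, and from $u'$ to $v$ and $v'$. All actions at $v$ and $v'$ have $r=1$ and lead to an absorbing state. All other rewards are zero, so $V(r)=1$. A routine that moves to $u'$ has $\alpha_x^\sigma=1$ on two rewarding pairs at step 2 and on four at step 3. Hence $W(r)\ge6$.

**Eight versus nine.** For $(A,L,H)=(2,2,4)$, the bursts are
$$0000,\quad1000,\quad0100,\quad0010,\quad0001,\quad1100,\quad0110,\quad0011.$$
Every environment therefore has a ratio of at least $1/8$, whereas $(\ast)$ asserts a ratio of at most $(1+\delta)/9$.

## 6 Conclusions and Future Work

The largest possible gain from reward lookahead equals the number of ways to deviate from a routine within one lookahead window. This count shortens the analysis of MBP and makes it exact for $S>A^{L-1}$. We leave open the exact constant for smaller state spaces, as well as the number of states that a stationary environment needs in order to attain $1/N$.

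## References

- P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- A. Al-Marjani, A. Tirinzoni and E. Kaufmann. Active coverage for PAC reinforcement learning. *COLT*, 2023.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- T. P. Hill and R. P. Kertz. Ratio comparisons of supremum and stop rule expectations. *Z. Wahrsch. Verw. Gebiete* 56, 1981.
- M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.
- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
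- N. Merlis, D. Baudry and V. Perchet. The value of reward lookahead in reinforcement learning. *NeurIPS*, 2024. arXiv:2403.11637.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.
- W. W. Peterson and E. J. Weldon. *Error-Correcting Codes*, 2nd ed. MIT Press, 1972.
- C. Pla, H. Richard, M. Abeille and V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Proofs for Multi-Step Lookahead Agents

### Proof of Proposition 1

Fixing the reward table $R$ turns a lookahead policy $\pi$ into a Markovian policy $\pi[R]$. The number $\alpha_x^{\pi[R]}$ depends only on the decision rules before step $t_L(h)$. These see only rewards of steps before $h$, so $\alpha_x^{\pi[R]}$ is independent of $R_x$. The value of $\pi$ is therefore
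$$\mathbb E\langle d^{\pi[R]},R\rangle\le\mathbb E\langle\alpha^{\pi[R]},R\rangle=\mathbb E\langle\alpha^{\pi[R]},r\rangle\le W(r).$$

Conversely, let $\sigma$ attain $W(r)$, and let $R_x=\xi_xr_x/\epsilon$ with independent $\xi_x\sim\mathrm{Bernoulli}(\epsilon)$. At each step, play $\sigma^x$ if $R_x$ is the only positive reward in view, and play $\sigma$ if there is no such $x$. Suppose that $r_x>0$ and that $\xi_x$ is the only nonzero coin. Then this agent follows $\sigma^x$ through step $h$, so it collects $r_x/\epsilon$ with probability $\alpha_x^\sigma$. These events are disjoint, and each has probability $\epsilon(1-\epsilon)^{SAH-1}$. Thus
$$V^{L,*}\ge(1-\epsilon)^{SAH-1}\,W(r).\tag{2}$$
Let $\epsilon\to0$. ∎

**Remark 1.** If $r\in\{0,1\}^{\mathcal X}$, multiplying these rewards by $\epsilon$ makes them $\{0,1\}$-valued without changing any ratio. They are stationary whenever $r$ is. By (2), they satisfy $V^{0,*}/V^{L,*}\le(1+\delta)V(r)/W(r)$ for small $\epsilon$. Also, adding unreachable states changes neither $V$ nor $W$, so each example extends to all larger $S$.

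### Proof of Theorem 2

**Worst-case distributions.** The value $V^{0,*}=V(r)$ depends only on the expectations, so Proposition 1 gives $CR^L(P,r)=V(r)/W(r)$.

**Worst-case reward expectations.** Let $c=CR^L(P)\in[0,1]$. By the first part and scaling,
$$V(r)\ge c\,W(r)\qquad\text{for all }r\ge0.\tag{3}$$
Let $f(\sigma)=\max_\pi\min_x d^\pi_x/\alpha^\sigma_x$. This is finite because $\alpha^\sigma\ne0$, and the maximum exists by compactness. We must show that $\min_\sigma f(\sigma)=c$.

Fix $\sigma$. Choose $\pi$ to minimize $\|(c\alpha^\sigma-d^\pi)_+\|_2^2$, and set $r=(c\alpha^\sigma-d^\pi)_+$. As a function of the occupancy, the objective is differentiable, with gradient $-2r$ at $d^\pi$. First-order optimality over the convex set in (F2) gives $\langle d^{\pi'}-d^\pi,r\rangle\le0$ for every $\pi'$. In other words, $\langle d^\pi,r\rangle=V(r)$. By (3),
$$\|r\|_2^2=\langle c\alpha^\sigma-d^\pi,r\rangle\le c\,W(r)-V(r)\le0.$$
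Hence $d^\pi\ge c\alpha^\sigma$, and so $f(\sigma)\ge c$ for every $\sigma$.

Conversely, given any $r\ge0$, take a deterministic $\sigma$ attaining $W(r)$ and a policy $\pi$ attaining $f(\sigma)$. Then $V(r)\ge\langle d^\pi,r\rangle\ge f(\sigma)W(r)$. So $c$ is at least the minimum of $f$ over the finitely many deterministic policies. This proves the formula, including that the minimum is attained.

For stationary $r$, replace $d^\pi$ and $\alpha^\sigma$ by their sums over $h$. The summed occupancies still form a convex compact set, so the argument is unchanged.

**Worst-case environments: lower bound (a).** Let a deterministic $\sigma$ attain $W(r)$. For each $x$, we have $\alpha_x^\sigma r_x=d_x^{\sigma^x}r_x\le V(r)$. Summing over $x$ gives $W(r)\le SAH\cdot V(r)$.

Next, identify the actions with $\mathbb Z_A$. For $w\in\mathbb Z_A^H$, let $\sigma+w$ be the Markovian policy that plays $\sigma_i(s)+w_i$ in state $s$ at step $i$. We claim that
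$$\alpha^\sigma\le\sum_{\text{bursts }w}d^{\sigma+w}.\tag{4}$$
Fix $x$, and consider a trajectory $(s_1,a_1,\dots,s_h,a_h)$ that ends at $x$ and has positive probability under $\sigma^x$. Put $w_i=a_i-\sigma_i(s_i)$ for $i\le h$, and $w_i=0$ for $i>h$. Since $\sigma^x$ agrees with $\sigma$ before $t_L(h)$, this word is supported on $\{t_L(h),\dots,h\}$ and is a burst. Under $\sigma+w$, the trajectory has probability
$$\mu(s_1)\prod_{i<h}P_i(s_{i+1}\mid s_i,a_i),$$
and no policy gives it more. Its probability under $\sigma^x$ is thus at most the sum of its probabilities under the $N$ policies in (4). Summing over trajectories proves (4).

Taking the inner product of (4) with $r$ gives $W(r)\le N\cdot V(r)$.

**Worst-case environments: upper bounds (b) and (c).** Let $1\le m\le A^{L-1}$ and $n=\lceil\log_Am\rceil\le L-1$. Take states $\{0,\dots,m\}$, initial state $0$, actions $\{0,\dots,A-1\}$ and the transition rule
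$$s\ \longmapsto\ \min\{As+a,\,m\}.$$
Each action appends a base-$A$ digit to the state, until the counter overflows into the absorbing state $m$. Call $(s,a)$ an *exit* if $s<m\le As+a$. Over the pairs with $s<m$, the number $As+a$ takes each value in $\{0,\dots,Am-1\}$ once, so there are $(A-1)m$ exits. Put $r=1$ on exits and $r=0$ elsewhere. A trajectory exits at most once, so $V(r)\le1$.

Let $\sigma$ always play $0$, and thus stay at state $0$. For $h>n$, we have $k:=h-t_L(h)=\min\{h-1,L-1\}\ge n$. Any $s<m$ is reached from $0$ in exactly $k$ moves by playing its digits, padded with leading zeros. Therefore $\alpha_x^\sigma=1$ whenever $h>n$ and $s<m$, and
$$W(r)\ge(H-n)(A-1)m.$$
Taking $m=S-1$ and applying Remark 1 proves (b).

For (c), take $m=A^{L-1}$. At step $H$ only, also put $r=1$ on the $m$ pairs with $s<m$ that are not exits. A trajectory is still rewarded at most once, while
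$$W(r)\ge(H-L+1)(A-1)m+m=N.$$
Hence $CR^L\le1/N$ for all $S\ge m+1$, which matches (a). ∎

## B Proof of Proposition 2

Let $M=(H-L+1)(A^L-1)$. Expanding gives
$$M-N=(H-L)(A^{L-1}-1)-1.$$
If this is positive, then $(1+\delta)/M<1/N$ for small $\delta$, so $(\ast)$ contradicts Theorem 2(a). Otherwise, one of three cases occurs. In each, a stationary example with at most $A^L+1$ states proves $(\ast)$ through Remark 1.

- If $L=1$, then $M=H(A-1)$. Use Theorem 2(b) with two states.
- If $L=H$, then $M=A^H-1$. Use the complete tree of Section 5.
- If $(A,L,H)=(2,2,3)$, then $M=6$. Use the five-state example of Section 5.

The version with $A^L-A^{L-1}$ is Theorem 2(b) with $A^{L-1}+1$ states, padded with unreachable states. ∎
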